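# Asymptotically Optimal Rate-Delay Trade-offs for Distributed Multi-Unit Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that divides resources among distributed users must learn enough about their utilities to find the best allocation. Interaction lowers the required rate at the price of delay. We determine this trade-off, over all interactive codes, as the number of users $N$ grows. We assume i.i.d. utilities with a regular continuous distribution, a fixed number of resource types with capacities proportional to $N$, and free feedback. The minimum rate is the entropy of the allocation plus an excess. For an expected delay of $r\ge2$ rounds, with $r$ a fixed integer, the excess is $(2+o(1))\mu\sqrt N\ln^{(r)}N$, where $\ln^{(r)}$ is the $r$-fold logarithm and $\mu$ is explicit. With unlimited delay the excess is $\Theta(\sqrt N)$, and $\ln^*N-O(1)$ rounds are necessary and sufficient to reach this order. The matching scheme adjusts prices using deliberately noisy demand reports. For two types, that is, for selecting a fixed fraction of the best users, we also determine the limits of scalar quantization with entropy coding. At unlimited delay its excess is $(\frac12+o(1))\mu\sqrt N\ln N$ with homogeneous quantizers and $(\frac13+o(1))\mu\sqrt N\ln N$ with heterogeneous ones.

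## I. Introduction

Many systems have a controller that divides scarce resources among users whose utilities it cannot observe. A base station assigns terminals to bands of limited capacity, and an admission controller accepts the best of many requests. The users must describe their utilities well enough for the controller, or CEO, to find the allocation of greatest total utility. These descriptions are overhead.

For a single resource, Boyle, Ren, Walsh and Weber [1] showed that interaction reduces this overhead substantially. Their users refine a common scalar quantizer over several rounds and entropy code its output. A dynamic program gives the best trade-off between rate and expected delay within that class. This leaves three questions:

1. What is the best trade-off among all interactive codes?
2. How much is lost by using scalar quantizers?
3. How much is gained by giving different users different quantizers, a direction proposed in [1]?

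We answer these questions asymptotically when the supply grows with the population. There is a fixed number of resource types, each with capacity proportional to $N$, and the utilities are i.i.d. with a regular continuous law (Assumption 1). As in [1], only the uplink is charged. Let $H(A)$ be the entropy of the optimal allocation. For every fixed expected delay $\tau\ge2$, with $r=\lfloor\tau\rfloor$, the minimum rate is

$$H(A)+(2+o(1))\,(r+1-\tau)\,\mu\sqrt N\,\ln^{(r)}N .$$

Each further round thus replaces the logarithmic factor by its logarithm. No amount of interaction brings the excess over $H(A)$ below order $\sqrt N$. For two resource types, scalar quantization has an excess of order $\sqrt N\ln N$ even with unlimited delay, and heterogeneous quantizers save asymptotically one third of it.

These results have a common cause. The optimal allocation is supported by prices that fluctuate on the scale $N^{-1/2}$. About $\mu\sqrt N$ users prefer one resource at the expected price but receive another in the end. A user who reports its demand exactly and later changes it reveals that it is nearly indifferent, which costs about $\frac12\ln N$ nats. If all reports are corrupted with probability $\epsilon$, a change of demand looks like noise and costs only about $\ln(1/\epsilon)$. The noisy reports still reduce the uncertainty in the price by a factor of order $\sqrt\epsilon$. Our converse shows that the rounds of every protocol face this same exchange.

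Section II reviews earlier work, and Section III sets up the model. Section IV gives the noisy price adjustment scheme (cf. Proposition 1) and the matching converse (cf. Propositions 2–4). Section V treats scalar quantization (cf. Propositions 5 and 6). Section VI combines these bounds into the main results (cf. Theorems 1 and 2), and Section VII lists what remains open.

## II. Related Work

### A. Non-interactive communication

Orlitsky and Roche characterized the one-way rate for computing a function with side information [2]. Ren et al. specialized distributed function computation to extrema of independent sources [3]. They found that lossless one-way coding saves at most two bits, in most cases, over sending the sources themselves. Large savings therefore require distortion or interaction. We study the second option.

### B. Interactive communication

For independent finite sources, Ma, Ishwar and Gupta expressed the minimum sum rate as the least mutual information between the sources and a transcript [4]. They also gave orders of growth for symmetric functions of binary sources. Ma and Ishwar characterized the limit of infinitely many messages through a concavity condition [5]. Torabi, Ren and Walsh evaluated that limit numerically for extrema and compared it with optimal scalar schemes [6]. Together with [1], theirs is the closest work to ours. Vaishampayan showed that four bits are optimal for a single comparison of two uniform numbers [7]. These works do not give the rate-delay function of a large allocation problem.

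Iterated logarithms are known in two-party communication complexity. Sağlam and Tardos proved that the $r$-round complexity of disjointness for $k$-element sets is $\Theta(k\log^{(r)}k)$ [8]. Our schedule of noise levels resembles their schedule of set densities. Their converse uses round elimination, whereas ours follows the posterior uncertainty in the prices.

### C. Prices and information

Nisan and Segal showed that a protocol which finds an efficient allocation must also find supporting prices [9]. Lower bounds of this kind, and bounds based on Wyner's common information [10], constrain only the final state of knowledge. They cannot detect the excess studied here, because the allocation and a price with $O(\ln N)$ digits already certify optimality (cf. Lemma 2). Dobzinski, Nisan and Oren showed that interaction is needed for approximate efficiency in worst-case markets with many distinct items [11].

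We use several existing ideas. Noisy reports are Warner's randomized response [12], and price adjustment from noisy demand counts appears in differentially private allocation [13]. Lemma 1 is a Bahadur representation [14]; related limit theorems for prices appear in [15]. Bracketing a threshold and then resolving only the bracket is familiar from selection algorithms [16].

## III. Problem Model

There are $N$ users and a fixed number $m\ge2$ of resource types. Type $a$ has $k_a=\alpha_aN+O(1)$ units, where $\alpha_a>0$ and $\sum_ak_a=N$. Each user receives one unit, and "no service" may be one of the types. User $i$ observes its utility vector $X_i\in\mathbb R^m$. These vectors are i.i.d. with law $P$. Only differences of utilities matter, so we set $X_{im}=0$. The CEO must find the allocation $A=(A_1,\dots,A_N)$ that maximizes $\sum_iX_{iA_i}$ subject to the capacities.

Logarithms are natural, and $N$ is always sufficiently large. The positive constants $c,C$ may change between occurrences and do not depend on $N$ or on the protocol. Put

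$$\ell_0=N,\qquad \ell_r=\max\{1,\ln\ell_{r-1}\},\qquad \ell_\infty=1,$$

and let $\ln^*N$ be the least $r$ with $\ell_r=1$. For $r<\ln^*N$ we have $\ell_r=\ln^{(r)}N$. Since $e^x\ge2x$, for these $r$ we also have

$$\sum_{s=0}^r1/\ell_s\le2/\ell_r. \tag{1}$$

### A. Prices

A *price* is a vector $p\in\mathbb R^m$ whose coordinates sum to zero. The *demand* $d_p(x)$ is the index of the largest coordinate of $x-p$. The *gap* $g_p(x)$ is the difference between the two largest coordinates of $x-p$. Let $K(p)$ be the vector that counts the users demanding each type.

A price is *clearing* if $A_i$ maximizes $X_{ia}-p_a$ for every $i$. By linear programming duality, a feasible allocation is optimal exactly when it has such a price. The clearing prices are the minimizers of the convex function

$$F(p)=\sum_i\max_a(X_{ia}-p_a)+k\cdot p .$$

**Assumption 1.**

1. The first $m-1$ coordinates of $X_i$ have a bounded joint density with bounded support.
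2. The demand $B_i=d_0(X_i)$ equals $a$ with probability $\alpha_a$.
3. There are constants $w_{ab}=w_{ba}\ge0$ such that, for $a\ne b$ and $u\downarrow0$,
$$P\{x_a\text{ is largest},\ x_b\text{ is second largest},\ x_a-x_b\le u\}=w_{ab}u+O(u^2).$$
The pairs with $w_{ab}>0$, called *edges*, form a connected graph on the $m$ types.

*Remark.* Condition 2 is a normalization, since subtracting a fixed vector from all utilities does not change $A$. Condition 3 asks for a regular density across the boundaries of indifference. For $m=2$ the task is to find the $k_1$ largest of $N$ numbers. A monotone transformation then reduces every atomless law to the uniform law on $[-\alpha_2,\alpha_1]$, which satisfies the assumption with $w_{12}=1$.

Let $\Lambda$ be the Laplacian given by $(\Lambda p)_a=\sum_{b\ne a}w_{ab}(p_a-p_b)$. It is positive definite on prices, and we write $\Lambda^+$ for its pseudoinverse. With $\mathbf e_b$ the $b$th unit vector, define

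$$\psi(b)=\Lambda^+(\mathbf e_b-k/N),\qquad \hat p=\frac1N\sum_i\psi(B_i).$$

The constant in our results is

$$\mu=\sqrt{\frac2\pi}\sum_{a<b}w_{ab}s_{ab},\qquad s_{ab}^2=\operatorname{Var}\big(\psi_a(B_1)-\psi_b(B_1)\big)>0 . \tag{2}$$

It does not depend on $N$.

Put $\gamma=N^{-1/2}\ln N$. For an interval $I$, let

$$S_{ab}(I)=\{x:\ x_a-x_b\in I,\ \ x_j<\min(x_a,x_b)-4\gamma\text{ for all }j\ne a,b\}.$$

**Lemma 1.** There is an event $\mathcal G$, determined by the utilities, with $\Pr(\mathcal G^c)\le Ce^{-c\ln^2N}$, on which the following hold uniformly over prices with $|q|\le\gamma$.

- (a) For every interval $I\subset[-6\gamma,6\gamma]$, the number of users in $S_{ab}(I)$ is $Nw_{ab}|I|+O(N^{1/3})$.
- (b) For $0\le h\le4\gamma$, at most $C(Nh+N^{1/3})$ users have $g_q(X_i)\le h$.
- (c) $K(q)-k=N\Lambda(\hat p-q)+O(N^{1/3})$, however ties are broken.
- (d) $|\hat p|\le\gamma/2$, and every clearing price equals $\hat p+O(N^{-2/3})$.
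- (e) At most $C(N|q-\hat p|+N^{1/3})$ users have $d_q(X_i)\ne A_i$.

Moreover,

$$\mathbb E\,\#\{i:A_i\ne B_i\}=(\mu+o(1))\sqrt N. \tag{3}$$

*Proof.* Let $S_3$ be the set of vectors with at least three coordinates within $10\gamma$ of the maximum. Assumption 1 gives $P(S_3)=O(\gamma^2)$ and $P(S_{ab}(I))=w_{ab}|I|+O(\gamma^2)$.

The number of users in any one of these sets has mean $O(\sqrt N\ln N)$. By Bernstein's inequality it is within $N^{1/3}$ of its mean, except with probability $2\exp(-cN^{1/6}/\ln N)$. Let $\mathcal G$ be the event that this holds for $S_3$ and for all intervals with endpoints in $\mathbb Z/N$, and that $|\hat p|\le\gamma/2$. A union bound and Hoeffding's inequality give the stated probability. Other intervals are handled by monotonicity, which proves (a).

A user outside $S_3$ with $g_q\le h$ lies in some $S_{ab}([q_a-q_b-h,\,q_a-q_b+h])$, which gives (b). When the price moves from $0$ to $q$, the users who switch from $a$ to $b$ are those of $S_{ab}((0,q_a-q_b))$, apart from $S_3$ and the endpoints. Hence $K(q)=K(0)-N\Lambda q+O(N^{1/3})$, which is (c).

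The vector $k-K(q)$ is a subgradient of $F$ at $q$. By (c), its inner product with $q-\hat p$ is positive on the sphere $|q-\hat p|=CN^{-2/3}$ when $C$ is large. By convexity all minimizers of $F$ lie within this sphere, which gives (d). If $p$ is clearing and $d_q(X_i)\ne A_i$, then $g_q(X_i)\le2|q-p|$. So (e) follows from (b) and (d).

Finally, counting switches as above shows that on $\mathcal G$,

$$\#\{i:A_i\ne B_i\}=N\sum_{a<b}w_{ab}|\hat p_a-\hat p_b|+O(N^{1/3}).$$

The central limit theorem, with bounded second moments, gives (3). ∎

**Lemma 2.** For $\beta>0$, except with probability $CN^m\beta$, some clearing price $p$ has $g_p(X_i)\ge\beta$ for all $i$.

*Proof.* Let $c_{ab}=\min\{X_{ia}-X_{ib}:A_i=a\}$. By optimality, the sum of these weights around a simple cycle of types is nonnegative. Each such sum is one of $O(N^m)$ sums of utility differences of distinct users, and each of those has a bounded density. So all cycle sums are at least $m\beta$, except with probability $CN^m\beta$. The weights $c_{ab}-\beta$ then have no negative cycle. Shortest-path potentials give a price with $p_a-p_b\le c_{ab}-\beta$ for all $a\ne b$. ∎

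In particular $A$ is almost surely unique. By symmetry it is uniform over the feasible allocations, so $H(A)=\ln(N!/\prod_ak_a!)$.

### B. Protocols

The initial history $\Pi_0$ consists of public randomness. In round $t$, user $i$ sends a message $Y_{it}$ from a countable alphabet. The message is drawn from a law that depends on $X_i$ and $\Pi_{t-1}$, independently across users. Feedback makes all messages public, so $\Pi_t=(\Pi_{t-1},Y_{1t},\dots,Y_{Nt})$. The CEO stops at an almost surely finite stopping time $T$ and outputs $A$. We write $\Pi=\Pi_T$ and regard later rounds as empty.

The *delay* is $\mathbb ET$, the *rate* is $I(X;\Pi)$, and the *excess* is

$$\Delta=I(X;\Pi)-H(A).$$

Let $\Delta^*(\tau)$ be the infimum of the excess over zero-error protocols with delay at most $\tau$. The value $\tau=\infty$ imposes no constraint.

A protocol is *scalar* if each message is a function of $X_i$ and $\Pi_{t-1}$. Its rate is then the expected sum of the entropies of the messages, as in [1]. A scalar protocol is *homogeneous* if users who have so far sent identical messages are given the same quantizer. A general scalar protocol is called *heterogeneous*.

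*Remark.* As in [4], $I(X;\Pi)$ is the operational rate when many independent instances are coded together, with delay averaged over instances. A code for $n$ instances has expected length at least $\sum_sI(X^{(s)};\Pi)$. Each term is at least the rate of a one-instance protocol, in which users sample their other instances privately and stop when instance $s$ is decided.

Conversely, with shared randomness, a message carrying $I$ bits of conditional information can be simulated exactly with expected length at most $I+\log_2(I+1)+5$ bits [17]. Apply this to each user's block of messages in each round. If $\mathbb ET<\infty$, the block lasts $o(n)$ rounds in expectation, and the total loss is $o(n)$. Randomized messages thus represent vector quantization across instances.

The likelihood of a history factors over users. Hence the $X_i$ are independent given $\Pi_t$, and the conditional law of $X_i$ depends only on $(\Pi_{t-1},Y_{it})$.

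We use the Berry–Esseen theorem in two forms [18]. Suppose a sum of independent terms has variance $\sigma^2$ and each term is within $b$ of its mean. Its distance from the normal law with the same mean and variance is then at most $Cb/\sigma$ in the Kolmogorov metric and at most $Cb$ in the $L^1$ Wasserstein metric.

## IV. Optimal Trade-off via Noisy Price Adjustment

### A. Achievability

The first lemma charges a user only for behavior that its final allocation does not explain.

**Lemma 3.** For a zero-error protocol and any reference laws $Q_{it}(\cdot\mid a)$, which may depend on $\Pi_{t-1}$,

$$\Delta\le\mathbb E\sum_{t\le T}\sum_iD\big(P_{Y_{it}\mid X_i,\Pi_{t-1}}\,\big\|\,Q_{it}(\cdot\mid A_i)\big).$$

*Proof.* The allocation is a function of $X$ and also of $\Pi$. Hence

$$\Delta=I(X;\Pi\mid A)=\sum_tI(X;Y_{1t},\dots,Y_{Nt}\mid A,\Pi_{t-1}).$$

Each term is at most the expected divergence from any law determined by $(A,\Pi_{t-1})$. Take that law to be $\prod_iQ_{it}(\cdot\mid A_i)$. ∎

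We call the inner sum the *charge* of round $t$. Put $\beta_j=N^{-m-3-j}$. The scheme uses three kinds of rounds.

*Noisy round at price $q$ with noise $\epsilon$.* Each user reports $d_q(X_i)$, except that with probability $\epsilon$ it reports a uniformly random type. The reference law applies the same noise to $A_i$. A user is charged nothing if $d_q(X_i)=A_i$, and at most $\ln(m/\epsilon)$ otherwise.

*Closing round at price $q$ with width $h$.* Each user reports $d_q(X_i)$. If $g_q(X_i)\le h$, it also reports $X_i$ rounded to a grid of mesh $\beta_0/4$. The reference law puts mass $1-1/N$ on the bare report $A_i$ and spreads the rest uniformly over the $N^{O(1)}$ possible messages. The charge is at most

$$2+C\ln N\cdot\#\{i:\ g_q(X_i)\le h\ \text{ or }\ d_q(X_i)\ne A_i\}. \tag{4}$$

*Refinement round $j\ge1$.* Each user reports $X_i$ rounded to a grid of mesh $\beta_j/4$. With a uniform reference law the charge is $O(jN\ln N)$.

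After a closing or refinement round, the CEO stops if one allocation is optimal for all utilities consistent with that round's messages. A closing round succeeds if some clearing price $p$ has all gaps at least $\beta_0$ and satisfies $2|p-q|\le h$. Indeed, each message then determines its sender's demand at $p$, so $p$ supports the same allocation for all consistent utilities. Likewise, refinement round $j$ succeeds if some clearing price has all gaps at least $\beta_j$.

**Proposition 1.** Uniformly over integers $2\le r<\ln^*N$,

$$\Delta^*(r)\le(2\mu+o(1))\sqrt N\,\ell_r+C\sqrt N(1+\ln\ell_r).$$

*Proof.* We first define a fallback protocol. It runs a closing round at price $0$ with width $2\gamma$, followed by refinement rounds as needed. By Lemmas 1 and 2, refinement round $j$ is needed with probability $O(N^{-2-j})$. These rounds therefore add $o(1)$ to the excess and $O(N^{-3})$ to the delay. On $\mathcal G$, the closing round is charged $O(\sqrt N\ell_1^2)$. Here and below, contributions from $\mathcal G^c$ are negligible.

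The main protocol starts at $q_1=0$. For $t=1,\dots,r-1$, it runs a noisy round at price $q_t$ with noise

$$\epsilon_t=\tfrac12(\ell_{r-t}\,\ell_{r-t+1})^{-2}.$$

Let $M_t$ be the vector of reported counts. Then

$$\hat K_t=\frac{M_t-(N\epsilon_t/m)\mathbf 1}{1-\epsilon_t}$$

is an unbiased estimate of $K(q_t)$. The next price $q_{t+1}$ is the projection of $q_t+\Lambda^+(\hat K_t-k)/N$ onto the ball $|q|\le\gamma$. Round $r$ is a closing round at price $q_r$ with width $h=N^{-1/2}/\ell_1$. If it fails, the fallback protocol is run.

By Lemma 1(c) and (d), on $\mathcal G$,

$$|q_{t+1}-\hat p|\le C|\hat K_t-K(q_t)|/N+CN^{-2/3}. \tag{5}$$

Given $X$ and the past, $\hat K_t-K(q_t)$ is a sum of independent, centered, bounded vectors with total variance $O(N\epsilon_t)$. Lemma 1(e) therefore gives

$$\mathbb E\,\#\{i:d_{q_{t+1}}(X_i)\ne A_i\}\le C\sqrt{N\epsilon_t}. \tag{6}$$

By (3), the expected charge of round 1 is at most

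$$(\mu+o(1))\sqrt N\,\big(2\ell_r+2\ln\ell_r+\ln 2m\big).$$

For $2\le t<r$ we have $\ln(m/\epsilon_t)\le C\ell_{r-t+1}$. By (6), round $t$ has expected charge at most $C\sqrt N/\ell_{r-t+2}$. These charges sum to $O(\sqrt N)$ by (1). By (4), (6) and Lemma 1(b), round $r$ also has expected charge $O(\sqrt N)$.

Since $Nh=\sqrt2\,\ell_2\sqrt{N\epsilon_{r-1}}$, Bernstein's inequality, (5) and Lemma 2 show that round $r$ fails with probability $O(e^{-c\ell_2^2})=o(\ell_1^{-2})$. The fallback therefore adds $o(\sqrt N)$ to the excess, and the delay is at most $r+o(\ell_1^{-2})$.

Finally, with probability $\ell_1^{-2}$, decided by public randomness, run only the fallback protocol. This brings the delay below $r$ and adds $O(\sqrt N)$ to the excess. ∎

### B. Converse

Fix any protocol. In all our converses its output may be wrong with probability up to $1/N$.

Choose a clearing price measurably, and let $\tilde p$ be its rounding to $\mathbb Z^m/N$. Clearing prices are bounded because the utilities are bounded and every $k_a\ge1$. Define

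$$\mathcal C_a=\{x:\ x_a-\tilde p_a\ge\max_b(x_b-\tilde p_b)-2/N\}.$$

Let $W=(\Pi,A,\tilde p)$, and let $\nu_i$ be the law of $X_i$ given $W$. It is supported on $\mathcal C_{A_i}$. Write $\Delta^+=\Delta+C_0\ln N$ for a sufficiently large constant $C_0$.

**Lemma 4.** We have

$$\Delta^+\ge\sum_i\mathbb E\,D\big(\nu_i\,\big\|\,P(\cdot\mid\mathcal C_{A_i})\big). \tag{7}$$

Moreover, let a number $y\in[0,\ln N]$, a set $J$ of utility vectors and a set $U$ of users be determined by $W$. Then

$$\Delta^+\ge\mathbb E\big[\,y\,\#\{i\in U:X_i\in J\}-Ce^yP(J)\,|U|\,\big]. \tag{8}$$

*Proof.* By Fano's inequality and the boundedness of $\tilde p$, we have $H(A,\tilde p\mid\Pi)=O(\ln N)$. Since the $X_i$ are independent,

$$I(X;\Pi)+O(\ln N)\ge\sum_iI(X_i;W)=\sum_i\mathbb E\,D\big(\nu_i\|P(\cdot\mid\mathcal C_{A_i})\big)+\mathbb E\sum_ak_a\ln\frac1{P(\mathcal C_a)} .$$

Now $\sum_aP(\mathcal C_a)\le1+O(1/N)$. By the log-sum inequality, the last term is at least $\sum_ak_a\ln(N/k_a)-O(1)\ge H(A)-O(1)$. This proves (7).

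The variational formula for divergence gives $D(\nu\|Q)\ge y\nu(J)-e^yQ(J)$. Apply it to the users of $U$ whenever $P(\mathcal C_a)\ge\alpha_a/2$ for all $a$, which is the case on $\mathcal G$. Bound all other divergences below by zero. The event $\mathcal G^c$ costs at most $N\ln N\cdot\Pr(\mathcal G^c)=o(1)$, which is absorbed in $C_0$. ∎

Thus a protocol pays whenever it singles out a small group of users in which a rare set of utilities is overrepresented. We will take the group to be the users whose allocation the CEO would have guessed wrongly after some round.

Let $\hat B_{it}$ be the most likely value of $B_i$ given $\Pi_t$, with ties broken by index. Define

$$v_t=\frac1N\sum_i\Pr(B_i\ne\hat B_{it}\mid\Pi_t),\qquad \bar v_t=\mathbb E[v_t\mid\Pi_{t-1}],\qquad U_t=\{i:\hat B_{it}\ne A_i\}.$$

Call a history $\Pi_t$ *typical* if $\Pr(\mathcal G^c\mid\Pi_t)\le N^{-2}$. For typical $\Pi_{t-1}$, Lemma 1(e) gives

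$$\mathbb E\big[\,|U_t|\ \big|\ \Pi_{t-1}\big]\le N\bar v_t+C\sqrt N\ln N. \tag{9}$$

A user speaking in round $t$ does not know what the others are about to say. The next lemma shows that this forces wrong guesses near the boundaries of indifference.

**Lemma 5.** Fix $\lambda>0$ and an edge $\{a,b\}$. Let $\Pi_{t-1}$ be typical. Let $z$ and $\sigma$ be the conditional mean and standard deviation of $Z=\hat p_a-\hat p_b$, and suppose $\sigma\ge N^{-0.65}$. Then $J=S_{ab}([z-\lambda\sigma,z+\lambda\sigma])$ satisfies $P(J)\le C\lambda\sigma$ and

$$\mathbb E\big[\#\{i\in U_t:X_i\in J\}\ \big|\ \Pi_{t-1}\big]\ge(1-o(1))\,Nw_{ab}\,\sigma\int_{-\lambda}^{\lambda}\Phi(-|u|)\,du .$$

Here $\Phi$ is the standard normal distribution function, and the $o(1)$ is uniform over protocols and histories.

*Proof.* The bound on $P(J)$ follows from the bounded density. Condition on $\Pi_{t-1}$ throughout. Typicality gives $|z|\le\gamma$, and $\sigma=O(N^{-1/2})$, so Lemma 1(a) applies to the interval defining $J$.

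Let $Z^{(i)}$ be $Z$ with the term of user $i$ removed, and put $V_i=X_{ia}-X_{ib}$. On $\mathcal G$, a user in $J$ receives $a$ if $Z^{(i)}<V_i-CN^{-2/3}$, and receives $b$ if $Z^{(i)}>V_i+CN^{-2/3}$.

The variable $Z^{(i)}$ is independent of $(X_i,Y_{it})$, and this pair determines $\hat B_{it}$. We have $N^{-2/3}=o(\sigma)$. By the Berry–Esseen theorem, given the pair, each of the two inequalities holds with probability at least $\Phi(-|V_i-z|/\sigma)-o(1)$. At least one of them makes the guess wrong on $\mathcal G$. The expected count is therefore at least

$$\mathbb E\sum_{i:X_i\in J}\big(\Phi(-|V_i-z|/\sigma)-o(1)\big)-N\cdot N^{-2}.$$

The superlevel sets of $v\mapsto\Phi(-|v-z|/\sigma)$ are intervals. By Lemma 1(a), on $\mathcal G$ the sum equals

$$Nw_{ab}\,\sigma\int_{-\lambda}^\lambda\Phi(-|u|)\,du+o(N\sigma)+O(N^{1/3}).$$

Since $N^{1/3}=o(N\sigma)$ and the history is typical, the claim follows. ∎

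Put $\eta=N^{-1/4}$. Let $\kappa\le v_0=1-\max_a\alpha_a$ be a small positive constant, chosen in the next proof. Define

$$y_t=\ln\frac{\kappa}{\max\{\bar v_t,2\eta\}}\quad(t\ge1),\qquad y_0=0 .$$

Call round $t$ *admissible* if $\Pi_{t-1}$ is typical, $v_{t-1}\ge\eta$ and $y_t\ge1$. Let $G$ be the supremum of $\sqrt{v_{t-1}}\,y_t$ over admissible rounds, with $G=0$ if there are none. A large $G$ means that some round removes almost all of a substantial uncertainty.

**Proposition 2.** For every $x>0$,

$$\Pr(G>x)\le\frac{C\Delta^+}{x\sqrt N}.$$

*Proof.* Let $\rho$ be the first admissible round with $\sqrt{v_{\rho-1}}\,y_\rho>x$. The event $\{\rho=t\}$ is determined by $\Pi_{t-1}$. Condition on such a history.

Because the graph is connected, the differences $\psi_a(j)-\psi_b(j)$ along its edges determine $j$. Hence the conditional variances of $\psi_a(B_i)-\psi_b(B_i)$, summed over the edges, are within constant factors of $\Pr(B_i\ne\hat B_{i,t-1}\mid\Pi_{t-1})$. Sum over $i$, and choose the edge for which $\hat p_a-\hat p_b$ has the largest conditional variance $\sigma^2$. Then

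$$c\sqrt{v_{t-1}/N}\le\sigma\le C\sqrt{v_{t-1}/N}.$$

In particular $\sigma\ge cN^{-5/8}$, so Lemma 5 applies with $\lambda=1$.

In (8), take its set $J$, together with $U=U_t$ and $y=y_t$. The positive term has conditional mean at least $c\sqrt{Nv_{t-1}}\,y_t$. By (9), the negative term has conditional mean at most

$$Ce^{y_t}\sigma\,(N\bar v_t+C\sqrt N\ln N)\le C\kappa\sqrt{Nv_{t-1}} .$$

These constants do not depend on $\kappa$. Since $y_t\ge1$, a small enough $\kappa$ makes the difference at least $cx\sqrt N$. Taking $y=0$ when $\rho=\infty$, we obtain $\Delta^+\ge cx\sqrt N\Pr(\rho<\infty)$. ∎

**Proposition 3.** For every $r\in\{0,1,\dots,\infty\}$,

$$\Pr(T\le r)\le\frac{C\Delta^+}{\sqrt N\,\ell_r}+CN^{-1/4}.$$

*Proof.* Let $\mathcal E$ be the event that all histories are typical, that $|v_t-\bar v_t|\le\eta$ for all $t$, and that $v_T\le\eta$. We first show that $\Pr(\mathcal E^c)=O(N^{-1/4})$.

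By Doob's maximal inequality, the first condition fails with probability at most $N^2\Pr(\mathcal G^c)$.

For the second, let $\pi_{it}$ be the conditional probability vector of $B_i$ given $\Pi_t$. It is a martingale in the simplex, so $\sum_t\mathbb E|\pi_{it}-\pi_{i,t-1}|^2\le1$. The summands of $Nv_t$ are 1-Lipschitz functions of the $\pi_{it}$ and are independent given $\Pi_{t-1}$. Therefore

$$\sum_t\mathbb E(v_t-\bar v_t)^2\le1/N.$$

So the second condition fails with probability at most $N^{-1/2}$, whatever the number of rounds.

For the third, the protocol's output is itself a guess of $(B_i)$. By (3), $\mathbb Ev_T=O(N^{-1/2})$, and Markov's inequality applies.

Now work on $\mathcal E$. Let $T'$ be the first $t\ge1$ with $\bar v_t\le2\eta$. Then $T'\le T$ and $y_{T'}\ge\ell_1/5$. For $1\le t<T'$ we have $v_t\ge\bar v_t/2$. Together with $v_0\ge\kappa$, this gives

$$v_{t-1}\ge\max\{\eta,\tfrac\kappa2e^{-y_{t-1}}\}\qquad(1\le t\le T').$$

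Each such round is therefore admissible unless $y_t<1$. With $G'=\sqrt{2/\kappa}\,G$, we obtain

$$y_t\le\max\{1,\ G'e^{y_{t-1}/2}\}\qquad(1\le t\le T'). \tag{10}$$

If $G'\le1/2$, induction gives $y_t\le1$ for all $t\le T'$, which is false at $T'$. So $G'>1/2$.

Put $b_1=20G'$ and $b_{t+1}=e^{b_t}$. We claim that $y_t\le b_t/10$ for $t\le T'$. This holds for $t=1$ by (10), and the inductive step is

$$y_{t+1}\le2G'e^{b_t/20}\le\frac{b_t}{10}\,e^{b_t/20}\le\frac{e^{b_t}}{10}.$$

Thus $b_{T'}\ge\ell_1$. Taking logarithms repeatedly gives $b_1\ge\ell_{T'}$. Hence $G\ge c\ell_r$ on $\mathcal E\cap\{T\le r\}$, and Proposition 2 completes the proof. ∎

The exact constant is decided in the first round.

**Proposition 4.** Fix $\tau\ge2$ and let $r=\lfloor\tau\rfloor$. Every protocol with delay at most $\tau$ has

$$\Delta\ge(2-o(1))(r+1-\tau)\,\mu\sqrt N\,\ell_r .$$

*Proof.* We may assume $\Delta=O(\sqrt N\ell_r)$. Since $\tau\ge\sum_{s=0}^r\Pr(T>s)$,

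$$\sum_{s=0}^r\Pr(T\le s)\ge r+1-\tau. \tag{11}$$

By Proposition 3, the terms with $s<r$ are $o(1)$. By Proposition 2, $\Pr(G>\ell_r^2)=o(1)$. So the event $\mathcal E\cap\{T\le r,\ G\le\ell_r^2\}$ has probability at least $r+1-\tau-o(1)$.

On this event, (10) gives $y_{t-1}\ge2\ln y_t-O(\ln\ell_r)$ whenever $y_t>1$. Starting from $y_{T'}\ge\ell_1/5$, we obtain successively

$$y_{T'-j}\ge(2-o(1))\,\ell_{j+1}\qquad(1\le j<T').$$

Hence $y_1\ge(2-o(1))\ell_r$. This also holds when $T'=1$, because $r\ge2$.

Fix $\delta\in(0,1)$ and $\lambda>0$. The event $\mathcal F=\{y_1\ge(2-\delta)\ell_r\}$ is determined by $\Pi_0$, and it has probability at least $r+1-\tau-o(1)$.

Apply Lemma 5 at $t=1$ to every edge, where $\sigma=s_{ab}/\sqrt N$. The resulting sets are disjoint. Let $J$ be their union, and use (8) with $U=U_1$ and $y=(2-\delta)\ell_r\mathbf 1_{\mathcal F}$, taking $U$ empty off $\mathcal F$. Since $y\le y_1$ on $\mathcal F$, (9) bounds the negative term by $C\lambda\sqrt N$. Therefore

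$$\Delta^+\ge(2-\delta-o(1))\,\ell_r\Pr(\mathcal F)\sqrt N\sum_{a<b}w_{ab}s_{ab}\int_{-\lambda}^\lambda\Phi(-|u|)\,du-C\lambda\sqrt N .$$

Divide by $\sqrt N\ell_r$ and let $N\to\infty$. Then let $\delta\to0$ and $\lambda\to\infty$. The integral tends to $\sqrt{2/\pi}$, and (2) gives the claim. ∎

## V. Analysis of Scalar Schemes

We now return to quantization followed by entropy coding. Throughout this section $m=2$, and we identify $X_i$ with its first coordinate, taken uniform on $[-\alpha_2,\alpha_1]$. A price $p$ is described by the threshold $p_1-p_2$. We have

$$Z=\hat p_1-\hat p_2=\frac{K_1(0)-k_1}{N},\qquad \mu=\sqrt{2\alpha_1\alpha_2/\pi}.$$

### A. Batched threshold search

Heterogeneous quantizers let some users wait until the threshold is better known.

**Proposition 5.** For each fixed $n\ge1$ there is a zero-error scalar protocol with delay at most $n+1+o(1)$ and

$$\Delta\le\Big(\frac1{2n}\sum_{j=1}^n\sqrt{j/n}+o(1)\Big)\mu\sqrt N\ln N .$$

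For $n=1$ it is homogeneous.

*Proof.* Divide the users into $n$ batches of size $N/n+O(1)$. In round $j$, the users of batch $j$ report whether $X_i>\theta_j$. Start from $\theta_1=0$. If $M_j$ of them answer yes, set

$$\theta_{j+1}=\theta_j+\frac{M_j+(\theta_j-\alpha_1)N/n}{N},$$

truncated to $[-\gamma,\gamma]$.

Apply the estimates of Lemma 1 within each batch. Outside an event of probability $Ce^{-c\ln^2N}$, no truncation occurs, and $M_j+\theta_jN/n$ is within $O(N^{1/3})$ of the number of users of batch $j$ with $B_i=1$. Consequently

$$Z-\theta_j=\frac1N\sum_{i\text{ in batches }j,\dots,n}\big(\mathbf 1\{B_i=1\}-\alpha_1\big)+O(N^{-2/3}).$$

The number of reports in batch $j$ that disagree with the final allocation is $(N/n)|Z-\theta_j|+O(N^{1/3})$. Its mean is

$$(1+o(1))\,\frac{\mu\sqrt N}{n}\sqrt{\frac{n-j+1}{n}} .$$

In Lemma 3, use the reference law that agrees with $A_i$ with probability $1-N^{-1/2}$. Each disagreement is charged $\frac12\ln N$, and all agreements together are charged $O(\sqrt N)$.

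Finally, $\theta_{n+1}=Z+O(N^{-2/3})$. A closing round at this threshold with width $CN^{-2/3}$ has expected charge $O(N^{1/3}\ln N)$ and fails with probability $O(N^{-3})$. Refinement rounds handle the failures at negligible cost. ∎

### B. Optimality among scalar schemes

The next result allows arbitrary measurable quantizer cells and any delay.

**Proposition 6.** Every scalar protocol has $\Delta\ge(\frac13-o(1))\mu\sqrt N\ln N$. Every homogeneous scalar protocol has $\Delta\ge(\frac12-o(1))\mu\sqrt N\ln N$.

*Proof.* We may assume $\Delta=O(\sqrt N\ln N)$. Given $\Pi_t$, the value $X_i$ is uniform on the *cell* $R_{it}$ of values consistent with its messages. For a set $R$, put

$$u_a(R)=\Pr(X_i\in R\mid B_i=a).$$

Let $\chi_i\ge0$ be the divergence of user $i$ in (7). The law $\nu_i$ is supported on $R_{it}\cap\mathcal C_{A_i}$. On $\mathcal G$, the set $\mathcal C_a$ differs from $\{d_0=a\}$ in measure $O(\gamma)$. Hence on $\mathcal G$, for every $t$,

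$$\chi_i\ge-\ln\big(u_{A_i}(R_{it})+C\gamma\big). \tag{12}$$

Fix $\delta\in(0,1/10)$ and put $\xi=N^{\delta-1/2}$. Call a cell

- *whole* if $\min(u_1,u_2)\ge1-\delta$,
- *decided* if $\min(u_1,u_2)\le\xi$,
- *mixed* otherwise.

In each round, a user's quantizer partitions its cell into *offered* cells, at most one of which is whole. Say that user $i$ *waits* in round $t$ if $R_{i,t-1}$ is whole, one offered cell is whole, and all other offered cells are decided. Let $t_i$ be the first round in which it does not wait. The event $\{t_i=t\}$ is determined by $\Pi_{t-1}$.

Call $i$ *regular* if $t_i<\infty$, the cell $R_{i,t_i-1}$ is whole, and all cells offered in round $t_i$ are decided.

*Step 1: most users are regular.* A user can be irregular in three ways.

First, it may wait forever. Its final cell is then whole, so it contributes at least a positive constant to $Nv_T$. As in Proposition 3, $N\mathbb Ev_T=O(\sqrt N)$, which bounds the expected number of such users.

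Second, it may fall into a decided cell while waiting. Along any history, the decided cells offered during waiting have total measure at most $\delta$. So this has probability at most $\delta/(1-\delta)\le2\delta$.

Third, it may be offered a mixed cell $R$ in round $t_i$ while its own cell is whole. Then $\xi<u_a(R)<1-\delta$ for some $a$. With conditional probability at least $\alpha_a\xi$, the user falls in $R$ and has $B_i=a$. In that case (12) gives $\chi_i\ge\delta/2$, unless $A_i\ne B_i$ or $\mathcal G$ fails. By (3) and (7), the expected number of users receiving such an offer is $O(\sqrt N\ln N/(\delta\xi))=o(N)$.

The number $N'$ of regular users therefore satisfies $\mathbb EN'\ge(1-3\delta)N$.

*Step 2: the probability of a wrong decision.* Call $i$ *caught* if, in some round $t\le t_i$, it passes from a whole cell to a cell $R$ with $u_{A_i}(R)\le\xi$. By (12), on $\mathcal G$ a caught user has

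$$\chi_i\ge(\tfrac12-\delta)\ln N-1. \tag{13}$$

Let $\theta^{(i)}$ be the $k_1$th largest value among the other users. Then $A_i=1$ exactly when $X_i>\theta^{(i)}$, and $\theta^{(i)}$ is independent of $X_i$ given any history. Define

$$f_{it}(x)=\min\big\{\Pr(\theta^{(i)}<x\mid\Pi_t),\ \Pr(\theta^{(i)}>x\mid\Pi_t)\big\}.$$

As a minimum of two martingales, this is a supermartingale in $t$.

Let $E_{it}$ be the union of the decided cells offered in round $t$ if $R_{i,t-1}$ is whole, and let it be empty otherwise. Given $\Pi_{t-1}$ and $X_i=x\in E_{it}$, with $t\le t_i$, the user is caught with probability at least $f_{i,t-1}(x)$. The conditional density of $X_i$ on its cell is at least one. Thus

$$\Pr(i\text{ is caught})\ \ge\ \mathbb E\sum_{t\le t_i}\int_{E_{it}}f_{i,t-1}(x)\,dx\ \ge\ \mathbb E\Big[\mathbf 1\{i\text{ regular}\}\int f_{i,t_i-1}(x)\,dx\Big]. \tag{14}$$

The second inequality uses optional stopping at $t_i-1$. It also uses the fact that, for a regular user, the sets $E_{i1},\dots,E_{it_i}$ partition the whole range.

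*Step 3: summing over users.* We have

$$\int f_{it}(x)\,dx=\min_z\mathbb E\big[\,|\theta^{(i)}-z|\ \big|\ \Pi_t\big].$$

The value $\theta^{(i)}$ is the $k_1$th or $(k_1+1)$th largest of all values, so it is a clearing threshold. By Lemma 1(d), it equals $Z+O(N^{-2/3})$ on $\mathcal G$.

If $n_t$ users have whole cells at time $t$, then $\operatorname{Var}(Z\mid\Pi_t)\ge(1-\delta)^2\alpha_1\alpha_2n_t/N^2$. The Wasserstein form of the Berry–Esseen theorem gives

$$\int f_{it}(x)\,dx\ge(1-\delta)\,\mu\,\frac{\sqrt{n_t}}N-CN^{-2/3}-C\Pr(\mathcal G^c\mid\Pi_t).$$

At time $t_i-1$, every regular user $j$ with $t_j\ge t_i$ has a whole cell. Summing (14) over users gives

$$\mathbb E\,\#\{\text{caught users}\}\ge\frac{(1-\delta)\mu}N\,\mathbb E\sum_{i\text{ regular}}\sqrt{\#\{j\text{ regular}:t_j\ge t_i\}}-O(N^{1/3}).$$

Ordering the regular users by $t_i$ shows that the sum is at least $\sum_{j\le N'}\sqrt j\ge\frac23(N')^{3/2}$.

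In a homogeneous protocol, induction on rounds shows that all users with whole cells have sent the same messages. All regular users then have the same $t_i$, and the sum equals $(N')^{3/2}$.

By Step 1 and Jensen's inequality, $\mathbb E(N')^{3/2}\ge((1-3\delta)N)^{3/2}$. Combine these bounds with (7) and (13), and let $\delta\to0$. ∎

## VI. Results

### A. The optimal rate-delay trade-off

**Theorem 1.** Let the number of types be fixed, let the capacities be proportional to $N$ as in Section III, and let Assumption 1 hold.

1. For every fixed $\tau\ge2$, with $r=\lfloor\tau\rfloor$,
$$\Delta^*(\tau)=(2+o(1))\,(r+1-\tau)\,\mu\sqrt N\,\ln^{(r)}N .$$
2. There are constants $c,C>0$ such that, for all large $N$ and all $r\in\{2,3,\dots,\infty\}$,
$$c\sqrt N\,\ell_r\le\Delta^*(r)\le C\sqrt N\,\ell_r .$$

In particular, $\Delta^*(\infty)=\Theta(\sqrt N)$, and $\Delta^*(r)=O(\sqrt N)$ if and only if $r\ge\ln^*N-O(1)$. The lower bounds remain valid when an error probability of $1/N$ is allowed.

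*Proof.* The lower bound in part 1 is Proposition 4. For the upper bound, use the delay-$r$ protocol of Proposition 1 with probability $r+1-\tau$, and the delay-$(r+1)$ protocol otherwise. The second contributes $o(\sqrt N\ell_r)$.

For part 2, first let $r<\ln^*N$. Proposition 1 gives the upper bound. Inequality (11) with $\tau=r$, Proposition 3 and (1) give

$$1\le\frac{C\Delta^+}{\sqrt N\ell_r}+o(1),$$

which is the lower bound.

Now let $r\ge\ln^*N$, so that $\ell_r=1$. The lower bound is the case $r=\infty$ of Proposition 3. The upper bound is Proposition 1 at delay $\ln^*N-1$, because $\ell_{\ln^*N-1}\le e$. ∎

The constant is simple when the distribution of utility differences treats all types symmetrically. Then $\alpha_a=1/m$ and all weights equal some $w$. This gives $s_{ab}=\sqrt{2/m}/(mw)$, and so

$$\mu=\frac{m-1}{\sqrt{\pi m}},$$

whatever the shape of the distribution.

### B. Scalar and vector quantization

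**Theorem 2.** Suppose the CEO must select the $\alpha N+O(1)$ best of $N$ users with i.i.d. atomless utilities, where $\alpha\in(0,1)$ is fixed. Put $\mu=\sqrt{2\alpha(1-\alpha)/\pi}$. With no constraint on delay, the least excess of a zero-error scalar protocol is

$$\big(\tfrac12+o(1)\big)\mu\sqrt N\ln N\ \ \text{(homogeneous)},\qquad \big(\tfrac13+o(1)\big)\mu\sqrt N\ln N\ \ \text{(heterogeneous)}.$$

The homogeneous value is attained with delay at most $2+o(1)$.

*Proof.* Proposition 6 gives both lower bounds. Proposition 5 with $n=1$ gives the homogeneous upper bound. As $n\to\infty$, its coefficient tends to $\frac12\int_0^1\sqrt u\,du=\frac13$. ∎

The table compares the leading terms for this selection problem.

| Class of protocols | Expected delay | Excess over $\ln\binom N{k_1}$ |
|---|---|---|
| Homogeneous scalar | unlimited | $\frac12\mu\sqrt N\ln N$ |
| Heterogeneous scalar | unlimited | $\frac13\mu\sqrt N\ln N$ |
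| All | $2$ | $2\mu\sqrt N\ln\ln N$ |
| All | $3$ | $2\mu\sqrt N\ln\ln\ln N$ |
| All | $\ln^*N$ or more | $\Theta(\sqrt N)$ |

For large $N$, two rounds of vector quantization therefore outperform any number of rounds of scalar quantization. The lower-order terms decay slowly, so the table should not be read as a ranking at moderate $N$.

*Remark.* The lower bounds also apply to finite alphabets of polynomial size. By Lemma 2, rounding the utilities to a grid of mesh $N^{-m-2}$ changes the optimal allocation with probability $O(N^{-2})$. A zero-error protocol for the rounded utilities is thus a protocol for the original ones, with the same rate and delay and with error probability below $1/N$.

## VII. Conclusion

For a fixed number of resource types, capacities proportional to the population and regular i.i.d. utilities, we determined how the rate needed for an optimal allocation depends on delay. The rate exceeds the entropy of the allocation by order $\sqrt N$ times an iterated logarithm, and we found the constant at every fixed delay of at least two rounds. Noisy price adjustment attains this limit. For two types, scalar quantization loses a factor of order $\ln N$ in the excess at unlimited delay, and heterogeneity reduces its excess by one third.

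Several questions remain. We determined $\Delta^*(\infty)$ only up to a constant factor, and we did not treat delays below two rounds. The scalar constants for $m>2$ are open, since a protocol can then resolve different boundaries at different times. Our results also do not cover capacities that are $o(N)$, including the single resource of [1], or a number of types that grows with $N$.

## References

[1] B. D. Boyle, J. Ren, J. M. Walsh, and S. Weber, "Interactive scalar quantization for distributed resource allocation," arXiv:1505.04202, 2015.

[2] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, pp. 903–917, 2001.

[3] J. Ren, B. D. Boyle, G. Ku, S. Weber, and J. M. Walsh, "Overhead performance tradeoffs—A resource allocation perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 3243–3269, 2016.

[4] N. Ma, P. Ishwar, and P. Gupta, "Information-theoretic bounds for multiround function computation in collocated networks," in *Proc. IEEE ISIT*, 2009, arXiv:0901.2356.

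[5] N. Ma and P. Ishwar, "Infinite-message interactive function computation in collocated networks," arXiv:1001.1763, 2010.

[6] S. Torabi, J. Ren, and J. M. Walsh, "Practical interactive scheme for extremum computation in distributed networks," in *Proc. IEEE ISIT*, 2016, pp. 1088–1092.

[7] V. A. Vaishampayan, "Towards a converse for the nearest lattice point problem," arXiv:1711.04714, 2017.

[8] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *Proc. IEEE FOCS*, 2013, arXiv:1304.1217.

[9] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, pp. 192–224, 2006.

[10] S. Rajakrishnan, Sundara Rajan S, and V. Prabhakaran, "Lower bounds for interactive function computation via Wyner common information," arXiv:1602.02390, 2016.

[11] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," in *Proc. ACM STOC*, 2014, arXiv:1311.4721.

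[12] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, pp. 63–69, 1965.

[13] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *Proc. ACM STOC*, 2014.

[14] R. R. Bahadur, "A note on quantiles in large samples," *Ann. Math. Statist.*, vol. 37, pp. 577–580, 1966.

[15] E. del Barrio, A. González-Sanz, and J.-M. Loubes, "Central limit theorems for semi-discrete Wasserstein distances," *Bernoulli*, vol. 30, 2024.

[16] R. W. Floyd and R. L. Rivest, "Expected time bounds for selection," *Commun. ACM*, vol. 18, no. 3, pp. 165–172, 1975.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018, arXiv:1701.02827.

[18] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.
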